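# A short proof of the tight bounds for convex optimization with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of minimizing an $\alpha$-strongly convex, $\beta$-smooth function whose values have been altered by an adversary on a set of volume at most that of a radius-$K$ ball. De, Khanna, Li, and Nikpey showed that in high dimension the minimizer can be located to within distance $\Theta(K\sqrt{\beta/\alpha})$, and no better. We give elementary, self-contained proofs of both halves of their theorem.

The lower bound comes from adding one explicit bump to a quadratic. The algorithm is a single loop of finite-difference gradient descent which, with high probability, never sees a corrupted value. Its analysis consists of one inequality and a geometric series. It also reduces the dependence of the query complexity on $\beta/\alpha$ from quadratic to linear, up to a logarithm.

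## 1 Introduction

Let $f:\mathbb{R}^d\to\mathbb{R}$ be $\alpha$-strongly convex and $\beta$-smooth. Following [3], we call such a function *$(\alpha,\beta)$-nice*. We write $x^*$ for its minimizer and $\kappa=\beta/\alpha$ for its condition number. If $f$ can be evaluated exactly, gradient descent with finite differences converges to $x^*$ at a linear rate. De, Khanna, Li, and Nikpey [3] determined how much accuracy survives when some of the values are arbitrarily wrong.

**The model.** A *$K$-corrupted oracle* for $f$ evaluates a function $\hat f$ that equals $f$ outside an unknown measurable set $\mathcal C$. This set is fixed before the algorithm starts, and its volume is at most that of a ball of radius $K$. Nothing is assumed about $\hat f$ on $\mathcal C$. As in the formal statements of [3], an algorithm is given $\alpha,\beta,K$, a starting point $x_0$, and a bound $R_0\ge\|x_0-x^*\|$. It may compute with real numbers and sample uniformly from balls.

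**Our results.** We reprove the two parts of the main result of [3].

**Theorem 1.1** (Lower bound; see Theorem 3.1 for all $\kappa$ and $d$). *If $\kappa\ge2$ and $d\ge\ln\kappa$, there are two $(\alpha,\beta)$-nice functions $f_0,f_1$ that agree outside a set with the volume of a radius-$K$ ball, and whose minimizers are at least $K\sqrt\kappa/64$ apart.*

Here $f_0$ is a $K$-corrupted oracle for both functions. So on one of them, any algorithm errs by $\Omega(K\sqrt\kappa)$ with probability at least $1/2$, however many queries it makes.

**Theorem 1.2** (Algorithm; see Theorem 4.1 and Corollary 4.3). *If $d\ge4+\log_2\kappa$, a polynomial-time algorithm makes $O(d\kappa\log(2+R_0/K))$ queries to a $K$-corrupted oracle and, with probability at least $1-2^{-d}$, returns a point within distance $32K\sqrt\kappa$ of $x^*$.*

For comparison, the algorithm of [3] assumes $d\ge100\log(\kappa+1)$ and reaches distance $1000K\sqrt\kappa$ with $\tilde O(d\kappa\log(R_0/K)+d\kappa^2)$ queries.

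**Our techniques.** The only earlier proof we know is the original one. Its lower bound extends the convex interpolation theory of [11] to infinitely many points, verifies the interpolation inequalities on a sphere, and glues the interpolant to a quadratic. We instead add a multiple of $(1-\|z\|^2)_+^2$ to a quadratic and compute the Hessian. The final step, stretching the ball into an ellipsoid, is the same as in [3].

The algorithm of [3] has two stages, both of which recover gradients from corrupted linear systems by LP decoding [6]. The first clusters these gradients and gets to distance $O(K\kappa)$. The second descends on a smoothed version of $f$ and is analyzed with a vector Bernstein inequality. Two observations replace all of this.

First, no averaging is needed. A step from $x$ along the negative gradient at *any* point $y$ with $\|y-x\|\le r$ makes progress, as long as $\|x-x^*\|$ exceeds a constant times $r\sqrt\kappa$. Second, it follows that when our bound on $\|x-x^*\|$ is $R$, we can draw $y$ from a ball of radius about $R/\sqrt\kappa$, whereas [3] always uses a radius of order $K$. The chance of hitting $\mathcal C$ then decays geometrically as we go back from the last iteration. One union bound therefore covers the whole run, however distant the starting point, and there are no errors left to correct.

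**Prior work on noisy convex optimization.** Adversarial errors that are small at every point are studied in [1, 10]. The outlier model is due to [3], as is the observation that a random point of a large ball is rarely corrupted.

Our first observation is known in the study of inexact oracles. Devolder, Glineur, and Nesterov [4, 5] treat a gradient computed at a shifted point as a basic example, and Lemma 4.2 is a version of their analysis for distances. Mania et al. [8] use a closely related recursion. Finite differences around a random nearby point are used by Lee, Sidford, and Vempala [7], and bump perturbations are a standard device for lower bounds. The optional confidence amplification in Corollary 4.3 goes back to Nemirovsky and Yudin [9] (see also [2]) and appears in [3] as well. What we add is the explicit pair of functions and the choice of sampling radius that makes robust estimation unnecessary. Our proofs invoke no result from these papers.

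**Organization.** Section 2 records two calculus facts. Section 3 contains the lower bound and Section 4 the algorithm. Section 5 lists what remains open.

## 2 Preliminaries

All norms are Euclidean, $e_1,\dots,e_d$ is the standard basis, and $s_+=\max\{s,0\}$. For $0<\alpha\le\beta$, a differentiable $f$ is *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz, and *$\alpha$-strongly convex* if $f(x)-\frac\alpha2\|x\|^2$ is convex. The following two facts are standard, and are proved in Appendix A.

**Fact 2.1.** *If $f$ is $(\alpha,\beta)$-nice, then for all $y,z\in\mathbb{R}^d$,*
$$\frac\alpha2\|z-y\|^2\le f(z)-f(y)-\nabla f(y)^\top(z-y)\le\frac\beta2\|z-y\|^2 .$$

**Fact 2.2.** *Let $f$ be $C^1$ on $\mathbb{R}^d$. Suppose that off the boundary of some ellipsoid, $f$ is $C^2$ and $\alpha I\preceq\nabla^2f\preceq\beta I$. Then $f$ is $(\alpha,\beta)$-nice.*

## 3 An $\Omega(K\sqrt{\beta/\alpha})$ lower bound

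**Theorem 3.1.** *For all $d\ge1$, $0<\alpha\le\beta$ and $K>0$, there are two $(\alpha,\beta)$-nice functions that agree outside an ellipsoid with the volume of a radius-$K$ ball, and whose minimizers are at distance at least*
$$\frac{\min\{3,\kappa-1\}}{32}\,K\,\kappa^{\frac12-\frac1{2d}} .$$

When $d\ge\ln\kappa$ we have $\kappa^{1/(2d)}\le\sqrt e<2$. This gives Theorem 1.1 and the lower bound [3, Theorem 3.1]. A factor that vanishes at $\kappa=1$ is unavoidable, since $(\alpha,\alpha)$-nice functions are quadratics, and two quadratics that agree on an open set are equal. (The proof in [3] implicitly takes $\kappa\ge64$.)

*Proof.* **The bump.** Let $\varphi(z)=\frac14(1-\|z\|^2)_+^2$. This function is $C^1$, with $\nabla\varphi(z)=-(1-\|z\|^2)_+\,z$. Its Hessian is $2zz^\top-(1-\|z\|^2)I$ for $\|z\|<1$ and $0$ for $\|z\|>1$. Hence $-I\preceq\nabla^2\varphi\preceq2I$ off the unit sphere.

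Put $\theta=\min\{1,(\kappa-1)/3\}$ and $a=\big(\frac12-\frac{3\theta}{8(1+\theta)}\big)e_1$, and define
$$F_0(z)=\frac{1+\theta}{2}\|z-a\|^2,\qquad F_1(z)=F_0(z)+\theta\varphi(z).$$
These functions agree outside the unit ball, and $I\preceq\nabla^2F_j\preceq(1+3\theta)I$ off the unit sphere. The gradient of $F_0$ vanishes at $a$. That of $F_1$ vanishes at $e_1/2$, because $\nabla F_0(e_1/2)=\frac{3\theta}8e_1$ and $\nabla\varphi(e_1/2)=-\frac38e_1$. These two points are at least $3\theta/16$ apart.

**The stretch.** Let $\sigma=\sqrt{\kappa/(1+3\theta)}=\max\{1,\sqrt\kappa/2\}$, and set
$$S=\mathrm{diag}(1,\sigma,\dots,\sigma),\qquad \ell=K\sigma^{1-1/d},\qquad f_j(x)=\alpha\ell^2F_j(Sx/\ell).$$
The functions $f_0,f_1$ agree outside the ellipsoid $\|Sx\|\le\ell$. Its semi-axes have product $\ell^d/\sigma^{d-1}=K^d$, so it has the required volume. Off its boundary, $\nabla^2f_j=\alpha S(\nabla^2F_j)S$, and so
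$$\alpha I\preceq\alpha S^2\preceq\nabla^2f_j\preceq\alpha(1+3\theta)S^2\preceq\beta I .$$
By Fact 2.2 both functions are $(\alpha,\beta)$-nice. Since $Se_1=e_1$, their minimizers are $\ell a$ and $\ell e_1/2$, which are at least $3\theta\ell/16$ apart. Finally, $3\theta=\min\{3,\kappa-1\}$ and $\ell\ge\frac12K\kappa^{\frac12-\frac1{2d}}$. $\square$

## 4 An $O(K\sqrt{\beta/\alpha})$-close algorithm

The algorithm SHIFTEDGD maintains a bound $R_t$ on its distance to $x^*$ and shrinks this bound on a fixed schedule. Each step starts from the current point $x_t$, but uses a gradient measured at a random point $y_t$ around it.

---

**Algorithm 1:** SHIFTEDGD$(\hat f,\alpha,\beta,x_0,R_0,\epsilon)$

**Input:** an oracle $\hat f$, parameters $0<\alpha\le\beta$, a point $x_0$, a bound $R_0\ge\|x_0-x^*\|$, and a target distance $\epsilon>0$.
**Output:** a point of $\mathbb{R}^d$.

1. Let $q=1-\frac1{16\kappa}$ and $R_t=q^tR_0$. Let $T\ge0$ be the least integer with $R_T\le\epsilon$.
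2. **For** $t=0,\dots,T-1$:
   - Set $r_t\leftarrow R_t/(4\sqrt\kappa)$ and $\tau_t\leftarrow R_t/(16\kappa\sqrt d)$.
   - Draw a fresh uniform point $u_t$ of the unit ball, and set $y_t\leftarrow x_t+r_tu_t$.
   - Set $g_t(i)\leftarrow\big(\hat f(y_t+\tau_te_i)-\hat f(y_t)\big)/\tau_t$ for $i=1,\dots,d$.
   - Set $x_{t+1}\leftarrow x_t-\frac1{2\beta}g_t$.
3. **Return** $x_T$.

---

**Theorem 4.1.** *Let $d\ge1$, and let $\hat f$ be a $K$-corrupted oracle for an $(\alpha,\beta)$-nice function $f$. Then SHIFTEDGD makes at most $(d+1)\lceil16\kappa\ln(R_0/\epsilon)\rceil_+$ queries, and $\|x_T-x^*\|\le\epsilon$ except with probability at most*
$$16\kappa\left(\frac{8K\sqrt\kappa}{\epsilon}\right)^d .$$

The proof rests on the following deterministic inequality.

**Lemma 4.2.** *For any $x,y\in\mathbb{R}^d$, the point $z=x-\frac1{2\beta}\nabla f(y)$ satisfies*
$$\|z-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|x-x^*\|^2+\frac32\|x-y\|^2 .$$

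*Proof.* Translate so that $x^*=0$. Applying Fact 2.1 at $y$ twice gives
$$f(y)-\nabla f(y)^\top y+\frac\alpha2\|y\|^2\le f(0)\le f(z)\le f(y)+\nabla f(y)^\top(z-y)+\frac\beta2\|z-y\|^2 .$$
Cancel the common terms, divide by $\beta$, and substitute $\nabla f(y)=2\beta(x-z)$. Using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, we obtain
$$\begin{aligned}
\frac{\|y\|^2}{2\kappa}&\le2(x-z)^\top z+\frac12\|z-y\|^2\\
&\le2(x-z)^\top z+\|x-z\|^2+\|x-y\|^2\\
&=\|x\|^2-\|z\|^2+\|x-y\|^2 .
\end{aligned}$$
The lemma follows because $\|y\|^2\ge\frac12\|x\|^2-\|x-y\|^2$ and $\kappa\ge1$. $\square$

*Proof of Theorem 4.1.* Each iteration makes $d+1$ queries and $q\le e^{-1/(16\kappa)}$, which gives the query bound.

Consider the *clean run*, which uses the same vectors $u_t$ but queries $f$ in place of $\hat f$. If none of its query points lies in $\mathcal C$, then the actual run receives the same answers and coincides with it. So it suffices to show that the clean run always converges and rarely touches $\mathcal C$. From now on $x_t,y_t,g_t$ refer to the clean run.

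**The clean run converges.** We show by induction that $\|x_t-x^*\|\le R_t$. This holds for $t=0$. Assume it for $t$, and let $z=x_t-\frac1{2\beta}\nabla f(y_t)$. Since $\|x_t-y_t\|\le r_t$, Lemma 4.2 gives
$$\|z-x^*\|^2\le\Big(1-\frac1{4\kappa}+\frac3{32\kappa}\Big)R_t^2\le\Big(1-\frac5{64\kappa}\Big)^2R_t^2 .$$
By Fact 2.1, every coordinate of $g_t-\nabla f(y_t)$ lies in $[0,\beta\tau_t/2]$. Thus $\|x_{t+1}-z\|\le\tau_t\sqrt d/4=R_t/(64\kappa)$. By the triangle inequality,
$$\|x_{t+1}-x^*\|\le\Big(1-\frac4{64\kappa}\Big)R_t=R_{t+1}.$$
In particular, $\|x_T-x^*\|\le\epsilon$.

**The clean run rarely touches $\mathcal C$.** Conditioned on $x_t$, each of the $d+1$ query points of iteration $t$ is uniform in some ball of radius $r_t$. Each therefore lies in $\mathcal C$ with probability at most $(K/r_t)^d$. For $t<T$ we have $q^{T-1-t}R_t=R_{T-1}>\epsilon$. So the probability that any query lies in $\mathcal C$ is at most
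$$(d+1)\sum_{t=0}^{T-1}\Big(\frac{4K\sqrt\kappa}{R_t}\Big)^d\le(d+1)\Big(\frac{4K\sqrt\kappa}{\epsilon}\Big)^d\sum_{j\ge0}q^{jd}\le16\kappa\Big(\frac{8K\sqrt\kappa}{\epsilon}\Big)^d .$$
The last step uses $d+1\le2^d$ and $\sum_jq^{jd}\le1/(1-q)=16\kappa$. $\square$

It remains to choose $\epsilon$.

**Corollary 4.3.** *In the setting of Theorem 4.1:*

1. *If $d\ge4+\log_2\kappa$ and $\epsilon=32K\sqrt\kappa$, the failure probability is at most $2^{-d}$.*
2. *If $d\ge2$ and $\epsilon=64K\kappa$, the failure probability is at most $1/4$.*
3. *In either case, for any $\delta\in(0,1)$, a total of $m=\lceil8\ln(1/\delta)\rceil$ independent runs yields a point within $3\epsilon$ of $x^*$ with probability at least $1-\delta$.*

*Proof.* The bound of Theorem 4.1 equals $16\kappa\,4^{-d}\le2^{-d}$ in the first case, and $16\kappa(8\sqrt\kappa)^{-d}\le1/4$ in the second.

For the third claim, return an output that is within $2\epsilon$ of more than half of the $m$ outputs, or any output if there is none. Each run fails with probability at most $1/4$. By Hoeffding's inequality, except with probability $e^{-m/8}\le\delta$, more than half of the outputs are within $\epsilon$ of $x^*$. In that event each of these good outputs qualifies. Moreover, any qualifying output is within $2\epsilon$ of a good one, since two majorities intersect. $\square$

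This proves Theorem 1.2 and recovers each of the formal guarantees of [3]:

- Part 1 with $R_0=10000K\kappa$ gives their Theorem 5.1, with $O(d\kappa\log(2\kappa))$ queries in place of $\tilde O(d\kappa^2)$.
- Parts 1 and 3 give its high-confidence form, their Corollary E.2.
- Parts 2 and 3 give their Theorem 4.2, the $O(K\kappa)$ guarantee for every $d\ge2$.

**A note on the running time.** Apart from its oracle calls, an iteration uses one sample from the unit ball and $O(d)$ arithmetic operations. The selection in part 3 of Corollary 4.3 takes $O(dm^2)$ further operations.

## 5 Future directions

Two questions of [3] are narrowed by these proofs but not settled. The first is whether the query complexity can match that of accelerated gradient descent. The gap is now a factor of $\sqrt\kappa$, down from $\kappa^{3/2}$. The second concerns low dimension. Taking $\epsilon=8K\sqrt\kappa\,(64\kappa)^{1/d}$ in Theorem 4.1 gives distance $O(K\kappa^{1/2+1/d})$ with probability at least $3/4$ for every $d$, while Theorem 3.1 gives $\Omega(K\kappa^{1/2-1/(2d)})$ for $\kappa\ge2$. We leave open the correct exponent for fixed $d$.

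## A Missing proofs from Section 2

*Proof of Fact 2.1.* The left inequality says that the convex function $f-\frac\alpha2\|\cdot\|^2$ lies above its tangent plane at $y$. For the right inequality, the middle expression equals
$$\int_0^1\big(\nabla f(y+s(z-y))-\nabla f(y)\big)^\top(z-y)\,ds,$$
and the integrand is at most $\beta s\|z-y\|^2$. $\square$

*Proof of Fact 2.2.* Let $y\ne z$. The segment from $y$ to $z$ meets the boundary of the ellipsoid in at most two points, and $\nabla f$ is continuous. Integrating piece by piece gives $\nabla f(z)-\nabla f(y)=H(z-y)$, where $H$ is the average of $\nabla^2f$ over the segment. Since $\alpha I\preceq H\preceq\beta I$, the map $\nabla f$ is $\beta$-Lipschitz and the map $x\mapsto\nabla f(x)-\alpha x$ is monotone. The latter is the gradient of $f-\frac\alpha2\|\cdot\|^2$, which is therefore convex. $\square$
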